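# The exact rate of the chi-squared approximation to the binary tree two-sample statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Caron, Holmes and Rio compare two samples of sizes $n_1,n_2$ by a weighted $\ell^2$ statistic built on a binary tree. They bound the minimal $L^2$-distance between its null distribution and a weighted sum of chi-squared variables by $O(n^{-1/2}\log n)$ for samples of comparable size, where $n=n_1+n_2$. We show that, for continuous data under the null hypothesis, this distance has exact order $1/n_1+1/n_2+(\log n)^2/n$, uniformly in the sample sizes. The same holds for the minimal $L^p$-distance for each finite $p\ge1$. For samples of comparable size, the minimal $L^2$-distance is equivalent to $\sqrt I\,(\log_2n)^2/n$, where $I$ is the Fisher information of the limit law. An explicit change of the chi-squared weights lowers the error to $O(1/n_1+1/n_2)$. The results rest on a quantile inequality valid on the whole unit interval.

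**Key-words:** two-sample test, binary tree, minimal distance, quantile coupling, Fisher information

## 1 Introduction

The two-sample test of Caron, Holmes and Rio (2012) splits the pooled sample recursively at its median and adds up the squared imbalances between the two samples over all splits. The resulting statistic $T$ is distribution-free under the null hypothesis and is approximated by a weighted sum $W$ of independent $\chi^2$ variables. Their Proposition 1 bounds the minimal $L^2$-distance between $T$ and $W$ by a constant times $n^{3/2}\log n/(n_1n_2)$. The proof couples each split with a Gaussian variable, using a lemma of Castelle and Laurent-Bonvalot (1998) in the dyadic scheme of Komlós, Major and Tusnády (1975). The first split already costs $n^{-1/2}$ in such a construction. In this paper we couple $T$ as a whole. We obtain the exact order of the distance for all sample sizes, and its exact constant when the samples are not too unequal.

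We know of no later bound for this statistic, but there are related results for independent observations. Bentkus and Götze (1999) obtained the rate $1/n$ in Kolmogorov distance for degenerate $U$-statistics, under moment conditions and with sufficiently many nonzero eigenvalues. Liu et al. (2026) found the sharp rates under a third moment. For sums of independent variables, rates and asymptotic constants in minimal distances are due to Rio (2009, 2011) and Bobkov (2018). These results do not cover the present problem. A Kolmogorov bound does not give the same rate in the minimal $L^2$-distance. Moreover the labels are sampled without replacement and the trace of the quadratic form grows with $n$. As a consequence the rate $1/n$ is false for $W$.

Section 2 defines the statistic and states the results. Section 3 illustrates the size of the correction, and Section 4 is a short discussion. The proofs are in Appendix A.

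## 2 The null distribution of the $\ell^2$ distance

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, with $n_1,n_2\ge1$, be independent with a common continuous distribution. This null hypothesis is assumed throughout. Put
$$n=n_1+n_2,\qquad L=\lfloor\log_2n\rfloor,\qquad \nu=\frac{n_1n_2}{n-1},\qquad \tau=\frac{L^2}{n}.$$
Then $\frac12\min(n_1,n_2)\le\nu\le\min(n_1,n_2)$, so $1/\nu$ is of order $1/n_1+1/n_2$.

The nodes of the tree are binary words $j$, of length $l(j)$. The root holds the ordered pooled sample. The cell $B_j$ holds $N_j$ observations, of which $m_j$ come from the first sample. If $l(j)<L$, it is cut into a lower part $B_{j0}$ and an upper part $B_{j1}$ with $|N_{j0}-N_{j1}|\le1$. Any deterministic rounding rule is allowed. Given $m_j$, the count $m_{j0}$ is hypergeometric, and we write $\Delta_j=m_{j0}-m_jN_{j0}/N_j$.

**Definition 1** (Caron, Holmes and Rio, 2012). *The test statistic is*
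$$T=\frac n\nu\sum_{l(j)<L}2^{-l(j)}\frac{N_j\,\Delta_j^2}{N_{j0}N_{j1}}.$$

**Definition 2.** *Let $Z_k\sim\chi^2(2^k)$, $k\ge0$, be independent, and set*
$$W=\sum_{k<L}2^{-k}Z_k,\qquad W^*=L+\sum_{k<L}\Big(2^{-k}-\frac{L-k-1/2}{n}\Big)(Z_k-2^k),$$
$$W_\infty=\sum_{k\ge0}2^{-k}(Z_k-2^k).$$

The variable $W$ is the approximation of Caron, Holmes and Rio, and $W^*$ is our corrected version. The law of $W_\infty$ does not depend on the sample sizes. We denote its distribution function by $F$. We shall see that it has a smooth positive density $f$ and that
$$J_p=\Big(\int|f'/f|^pf\Big)^{1/p}\in(0,\infty)\qquad(1\le p<\infty).$$
In particular $I=J_2^2$ is its Fisher information.

Write $Q_V$ for the quantile function of a variable $V$. The minimal $L^p$-distance $d_p(V,V')$ is the infimum of $\|V-V'\|_p$ over all couplings. It equals the norm of $Q_V-Q_{V'}$ in $L^p(0,1)$. Our main result is the following.

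**Proposition 1.** *Let $1\le p<\infty$. There are an absolute constant $c>0$ and a constant $C_p$ depending only on $p$ such that, for all $n_1,n_2\ge1$,*
$$c\Big(\frac1\nu+\frac{L^2}n\Big)\le d_p(T,W)\le C_p\Big(\frac1\nu+\frac{L^2}n\Big),\tag{1}$$
$$\Big|d_p(T,W)-J_p\frac{L^2}n\Big|\le C_p\Big(\frac1\nu+\frac Ln\Big),\tag{2}$$
$$d_p(T,W^*)\le\frac{C_p}\nu.\tag{3}$$
*If $n$ is a power of two, then also $d_p(T,W^*)\ge c/\nu$.*

By (2),
$$d_2(T,W)\sim\sqrt I\;\frac{(\log_2n)^2}{n}\qquad\text{whenever}\qquad\frac{\min(n_1,n_2)(\log n)^2}{n}\to\infty.$$
By (1), the distance tends to zero if and only if $\min(n_1,n_2)\to\infty$. The earlier bound needed $\min(n_1,n_2)\gg\sqrt n\log n$.

The upper bounds come from an inequality of Tusnády type for the whole statistic. For $0<u<1$, put $\ell(u)=-\log(u(1-u))>1$ and $\psi(u)=(f'/f)(F^{-1}(u))$.

**Proposition 2.** *There are absolute constants $C,\kappa$ such that, for all $n_1,n_2\ge1$ and $0<u<1$, we have $|\psi(u)|\le C\ell(u)^\kappa$ and*
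$$|Q_T(u)-Q_{W^*}(u)|\le\frac{C\ell(u)^\kappa}{\nu},\qquad|Q_{W^*}(u)-Q_W(u)-\tau\psi(u)|\le C\ell(u)^\kappa\frac Ln.$$

The last result concerns the level of the test and the Prokhorov distance. For the latter, the earlier rate for samples of comparable size was $n^{-1/3}(\log n)^{2/3}$.

**Proposition 3.** *There is an absolute constant $C$ such that, for all $n_1,n_2\ge1$ and all real $y$,*
$$|P(T\le y)-P(W^*\le y)|\le\frac C\nu,$$
$$|P(T\le y)-P(W\le y)+\tau f'(y-L)|\le C\Big(\frac1\nu+\frac Ln\Big).$$
*If $n\to\infty$ and $n_1/n\to\alpha\in(0,1)$, the Prokhorov distance between $T$ and $W$ is of exact order $(\log n)^2/n$.*

Proposition 2 is proved in Appendix A.5, and Propositions 1 and 3 in Appendix A.6.

## 3 Numerical illustration

The term $L^2/n$ is visible in the variance. The statistic is a quadratic form in the labels, and the diagonal entries of its matrix are close to $L/n$. For Gaussian labels this diagonal would contribute about $2L^2/n$ to the variance. For the actual labels, whose sum of squares is fixed, that contribution is absent. Table 1 shows that the effect is substantial at moderate sample sizes and that $W^*$ accounts for most of it.

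| $n_1=n_2$ | $\operatorname{Var}T$ | $\operatorname{Var}W$ | $\operatorname{Var}W^*$ |
|---|---|---|---|
| 32 | 2.80 | 3.94 | 2.92 |
| 128 | 3.48 | 3.98 | 3.51 |
| 512 | 3.80 | 4.00 | 3.81 |

Table 1: Exact variances, rounded, from formula (5) below and Definition 2.

## 4 Discussion

Proposition 1 settles the order of the chi-squared approximation in every minimal $L^p$-distance with $p$ finite. The corrected law is a shifted sum of $L$ independent gamma variables, so it is no harder to compute than the law of $W$. We have not tried to make $C$ and $\kappa$ explicit. When $\min(n_1,n_2)=O(n/(\log n)^2)$ we obtain the exact order but not the constant. The multiple sample statistic is not treated here.

## A Proofs

The letters $c,C,\kappa$ denote positive absolute constants which may change from line to line. Constants in $O(\cdot)$ are absolute, and "large" means larger than an absolute constant.

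We first describe the recursive structure. The cells $k$ levels below a cell of size $N$ have size $\lfloor N2^{-k}\rfloor$ or $\lceil N2^{-k}\rceil$. Hence $2^{d_j}\le N_j\le2^{d_j+1}$, where $d_j=L-l(j)$. For $l(j)<L$ put
$$\nu_j=\frac{m_j(N_j-m_j)}{N_j-1},\qquad V_j=\frac{\nu_j/N_j}{\nu/n}.$$
Either $\nu_j=0$ or $1\le\nu_j\le N_j$. If $\nu_j>0$, let
$$\xi_j=\frac{N_j\Delta_j}{\sqrt{\nu_jN_{j0}N_{j1}}},\qquad U_j=\frac{N_j}{\nu_j}\sum_{j'}2^{l(j)-l(j')}\frac{N_{j'}\Delta_{j'}^2}{N_{j'0}N_{j'1}}-d_j,$$
where $j'$ runs over $j$ and its descendants of level less than $L$. Given $m_j$, the variable $\xi_j$ has mean zero and variance one. At the root we have $U=T-L$. If $d_j\ge2$, put $v_{ji}=V_{ji}/V_j$ for $i=0,1$. Then
$$U_j=D_j+\tfrac12(v_{j0}U_{j0}+v_{j1}U_{j1}),\qquad D_j=\xi_j^2-1+(d_j-1)\Big(\frac{v_{j0}+v_{j1}}2-1\Big).$$
We set $U_j=D_j=0$ when $\nu_j=0$. Iteration gives, for $k<L$,
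$$U=\sum_{l(j)<k}2^{-l(j)}V_jD_j+2^{-k}\sum_{l(j)=k}V_jU_j.\tag{4}$$
Let $\mathcal F_k$ be generated by the counts $m_j$ with $l(j)\le k$. The first sum in (4) is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the labels in the cells of level $k$ are arranged uniformly, and independently from cell to cell.

In A.1–A.3 we fix a node $j$ of level $k$ and condition on a value of $m_j$ with $\nu_j>0$. We write $N,d,\xi,D,N_i,v_i$ for $N_j,d_j,\xi_j,D_j,N_{ji},v_{ji}$, and $\pi=m_j/N$.

### A.1 The first two moments

**Lemma 1.** *We have $EU_j=0$ and, for some $\varrho\in[0,9/4]$,*
$$\operatorname{Var}U_j=\frac\varrho{\nu_j}+\Big(1-\frac1{\nu_j}\Big)\Big(4-\frac{2d^2}N\Big)+O(1/N).$$
*If $m_j\in\{1,N-1\}$, then $|U_j|\le3$.*

*Proof.* Let $\varepsilon\in\{0,1\}^N$ be the vector of labels in $B_j$, and let $\sigma^2=\nu_j/N$. The vectors
$$h_{j'}=\sqrt{\frac{N_{j'}}{N_{j'0}N_{j'1}}}\Big(\mathbf 1_{B_{j'0}}-\frac{N_{j'0}}{N_{j'}}\mathbf 1_{B_{j'}}\Big)$$
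are orthonormal and orthogonal to constants. We have $U_j+d=\varepsilon^\top A\varepsilon/\sigma^2$, where $A=\sum_{j'}2^{k-l(j')}h_{j'}h_{j'}^\top$. This matrix has zero row sums, trace $d$, and $a_2:=\operatorname{tr}A^2=2-2^{1-d}$.

We begin with its diagonal. For an observation $a$, let $y_q(a)$ be $N2^{-q}$ divided by the size of the cell of level $k+q$ containing $a$. Since $h_{j'}^2=1/N_{j'i}-1/N_{j'}$ on $B_{j'i}$,
$$NA_{aa}=\sum_{q<d}(2y_{q+1}-y_q)=d+\sum_{q=1}^{d-1}(y_q-1)+2(y_d-1).$$
Put $x=N2^{-q}$ and $b=\lfloor x\rfloor\ge2^{d-q}$. For uniform $a$, the variable $y_q$ has mean one and takes values in $\{x/b,x/(b+1)\}$. Hence $|y_q-1|\le1/b$ and
$$\operatorname{Var}y_q=\frac{(x-b)(b+1-x)}{b(b+1)}\le\frac1{4b^2}.$$
By the triangle inequality, $|NA_{aa}-d|\le3$ and $\varrho:=\operatorname{Var}(NA_{aa})\le9/4$. If $m_j\in\{1,N-1\}$, then $\nu_j=1$ and $U_j=NA_{aa}-d$ for uniform $a$. This proves the lemma in that case, which covers $N\le3$.

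Let $N\ge4$. Put $c_N=N(N-1)/((N-2)(N-3))$ and $a_*=\sum_aA_{aa}^2=(d^2+\varrho)/N$. We have
$$\varepsilon^\top A\varepsilon=-\sum_{a<a'}A_{aa'}\mathbf 1\{\varepsilon_a\ne\varepsilon_{a'}\}.$$
Each indicator has mean $2\sigma^2$, so $EU_j=0$. Two pairs of indices are equal, share one index, or are disjoint. The product of their indicators then has mean
$$2\sigma^2,\qquad\sigma^2,\qquad4\sigma^4(1-1/\nu_j)c_N,$$
respectively. The corresponding sums of products of entries of $A$ are
$$(a_2-a_*)/2,\qquad2a_*-a_2,\qquad(d^2+2a_2-6a_*)/4.$$
Combining these gives
$$\operatorname{Var}U_j=\frac\varrho{\nu_j}+\Big(1-\frac1{\nu_j}\Big)\Big[c_N\Big(4-2^{2-d}-\frac{6\varrho}N\Big)-\frac{2Nd^2}{(N-2)(N-3)}\Big],\tag{5}$$
and the lemma follows. ∎

### A.2 A single split

Put $\lambda(z)=-z-\frac12\log(1-2z)$ and $\theta_k=1-(L-k-\frac12)2^k/n\in[\frac58,1]$ for $k<L$. For $\operatorname{Re}z<1/2$ define
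$$\Lambda_k(z)=\sum_{q=0}^{L-k-1}2^q\lambda(2^{-q}\theta_{k+q}z)=\lambda(\theta_kz)+2\Lambda_{k+1}(z/2),$$
with $\Lambda_L=0$. Then $Ee^{z(W^*-L)}=e^{\Lambda_0(z)}$. On $\operatorname{Re}z\le0.3$ we have $|\Lambda_k''(z)|\le C$ and $|\Lambda_k'(z)|\le C|z|$. For $z=s+\mathrm it$ with $s<1/2$, and $0\le a\le1$,
$$\operatorname{Re}\lambda(az)-\lambda(as)=-\tfrac14\log\Big(1+\frac{4a^2t^2}{(1-2as)^2}\Big).\tag{6}$$

**Lemma 2.** *Let $d\ge2$. Then $P(|\xi|>x)\le2e^{-2x^2/9}$ for $x>0$, $0\le v_i\le N/N_i$, $Ev_i=1$, $ED=0$, and*
$$\|v_i-1\|_2\le\nu_j^{-1/2}+C/N,\qquad|v_i-1|\le C(1+|\xi|)\nu_j^{-1/2},$$
$$|v_0+v_1-2|+|D-\theta_k(\xi^2-1)|\le C(1+\xi^2)/\nu_j.\tag{7}$$

*Proof.* The rarer label occurs at most $2\nu_j$ times, and $\operatorname{Var}\Delta_j\ge2\nu_j/9$. So $\xi^2\le18\nu_j$, and the inequality of Hoeffding (1963) for sampling without replacement gives the tail bound. The function $ab/(a+b-1)$ is nondecreasing in $a,b\ge1$. Hence $\nu_{ji}\le\nu_j$, that is, $v_i\le N/N_i$.

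Substituting $m_{ji}=\pi N_i+(-1)^i\Delta_j$ gives
$$v_i=1+(-1)^i\beta_i\xi-\gamma_i(\xi^2-1),$$
where
$$\beta_i=\frac{(1-2\pi)\sqrt{N_0N_1}}{(N_i-1)\sqrt{\nu_j}}=\frac{1-2\pi}{\sqrt{\nu_j}}\big(1+O(N^{-1})\big),\qquad\gamma_i=\frac{N_{1-i}}{N(N_i-1)}=\frac1N+O(N^{-2}).$$
The remaining claims follow. For (7), note that the linear terms cancel up to $O(|\xi|/(N\sqrt{\nu_j}))$, that $d/(N\sqrt{\nu_j})\le C/\nu_j$, and that $1-\theta_k=(d-1)/N+O(1/N)$. ∎

Let $G=\{|\xi|\le\nu_j^{1/8}\}$. For large $\nu_j$ we have $v_i\in[0.9,1.1]$ on $G$, and we may define there
$$H(z)=zD+\Lambda_{k+1}(zv_0/2)+\Lambda_{k+1}(zv_1/2).$$

**Lemma 3.** *Let $\nu_j$ be large, $1\le R\le\nu_j^{1/10}$, $|z|\le R$ and $1-2\operatorname{Re}z\ge1/R$. Then*
$$E[e^{H(z)};G]=e^{\Lambda_k(z)}\big(1+O(R^5/\nu_j)\big).$$

*Proof.* The variable $\xi$ lives on a shifted lattice of span $h\asymp\nu_j^{-1/2}$. For sums over this lattice we use the midpoint bound
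$$\Big|h\sum_xg(x)-\int g\Big|\le h^2\int|g''|.\tag{8}$$
Let $\varphi$ be the standard normal density. We claim that, at lattice points with $|x|\le\nu_j^{1/8}$,
$$P(\xi=x)=h\varphi(x)\big(1+O((1+x^4)/\nu_j)\big).\tag{9}$$
Indeed, this probability is proportional to $1/\prod(a\pm\Delta_j)!$. Here $a=\pi N_0$ and $a=(1-\pi)N_1$ carry the plus sign, and $a=\pi N_1$ and $a=(1-\pi)N_0$ the minus sign. All four values are at least $\nu_j/3$. For $|w|\le a/2$, Stirling's formula gives
$$\log(a+w)!=\mathrm{const}(a)+w\log a+\frac w{2a}+\frac{w^2}{2a}-\frac{w^3}{6a^2}+O\Big(\frac1a+\frac{w^4}{a^3}\Big).$$
The terms $w\log a$ cancel, and the quadratic terms add up to $x^2N/(2N-2)$. Since $|N_0-N_1|\le1$, we have $\sum\pm a^{-q}=O(\nu_j^{-q}/N)$ for $q=1,2$. The other odd terms are therefore $O((1+x^4)/\nu_j)$. This proves (9) up to a factor independent of $x$. Summing over $x$, and using (8) and the tail bound of Lemma 2, shows that this factor is $1+O(1/\nu_j)$.

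Put $\zeta=\theta_kz$ and $g(x)=\varphi(x)e^{\zeta x^2}$. Then $|g(x)|\le e^{-x^2/(2R)}$ and $\int|g''|\le CR^{7/2}$. Using (8), (9) and $\mathbf 1\{|x|>\nu_j^{1/8}\}\le x^8/\nu_j$, we get
$$E[e^{\zeta\xi^2};G]=(1-2\zeta)^{-1/2}+O(R^{9/2}/\nu_j),\qquad E[(1+\xi^2)|e^{\zeta\xi^2}|;G]\le CR^{3/2}.$$
On $G$ we have $\operatorname{Re}(zv_i/2)\le0.3$. Taylor's formula at $z/2$ and Lemma 2 give
$$H(z)=\zeta(\xi^2-1)+2\Lambda_{k+1}(z/2)+O\big(R^2(1+\xi^2)/\nu_j\big),$$
and this remainder is bounded on $G$. As $|1-2\zeta|\le3R$, the lemma follows. ∎

### A.3 The Laplace transform near the origin

The next lemma adapts an induction of Rösler (1991) for Quicksort.

**Lemma 4.** *There are absolute constants $r_0,K>0$ such that $Ee^{sU_j}\le e^{Ks^2}$ for $-r_0\le s\le r_0$.*

*Proof.* We prove the bound on the larger range $|s|\le2r_02^d/N$, by induction on $d$. Let $N_*\ge4$ be a large constant. If $N\le N_*$ or $m_j\in\{1,N-1\}$, then $U_j$ is centred and bounded by an absolute constant. The bound then holds for all $s$ once $K$ is large.

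Otherwise $\nu_j\ge2(N-2)/(N-1)$, and Lemma 2 gives
$$E(v_0^2+v_1^2)/4\le3/4+O(1/N)\le4/5.$$
Also $|s|v_i/2\le2r_02^{d-1}/N_i$, so the induction hypothesis applies to both children. Hence
$$Ee^{sU_j-Ks^2}\le Ee^S,\qquad S=sD+Ks^2\big((v_0^2+v_1^2)/4-1\big).$$
If $2Kr_0\le1$, then $|S|\le C_1|s|(1+\xi^2)$, with $C_1$ independent of $K$. For small $r_0$, the tail bound on $\xi$ gives
$$Ee^S\le1+ES+E[S^2e^{|S|}]\le1-Ks^2/5+C_2s^2,$$
with $C_2$ independent of $K$. It suffices to choose $K\ge5C_2$ and then $r_0$ small. ∎

We now match variances and use a contraction of order three. This idea is used by Neininger and Rüschendorf (2002) with the Zolotarev metric. Here the contraction comes from the Schwarz lemma.

**Lemma 5.** *There is an absolute $r\in(0,1/4]$ such that, for complex $|z|\le r$,*
$$M_j(z):=Ee^{zU_j}=\exp\big(\Lambda_k(z)+g_j(z)\big),\qquad|g_j(z)|\le C/\nu_j.$$

*Proof.* By Lemma 4, we can choose $r\le\min(r_0/2,1/4)$ so that $g_j=\log M_j-\Lambda_k$ is analytic on $|z|\le r$, with $|g_j|\le0.01$ and $|\Lambda_k|\le0.01$. For large $\nu_j$ we have $|H(z)|\le Cr(1+\xi^2)$ on $G$. So we may also require $E[|e^{H(z)}|;G]\le1.01$.

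We have $g_j(0)=g_j'(0)=0$ and
$$\Lambda_k''(0)=2\sum_{q<d}2^{-q}\theta_{k+q}^2=4-2d^2/N+O(1/N).$$
Lemma 1 therefore gives $g_j''(0)=O(1/\nu_j)$. The function $\tilde g_j(z)=g_j(z)-g_j''(0)z^2/2$ is $O(|z|^3)$ at zero. Let $b_k$ be the maximum of $\nu_j\sup_{|z|\le r}|\tilde g_j(z)|$ over all nodes of level $k$ and all counts with $\nu_j>0$.

The cases where $\nu_j$ is not large contribute at most $C$ to $b_k$. They include all cases with $k=L-1$. As $\nu_j\to\infty$, we have $v_i\to1$ and $\nu_{ji}/\nu_j\to1/2$ uniformly on $G$. For large $\nu_j$, the Schwarz lemma thus gives, on $G$,
$$\Big|\sum_ig_{ji}(zv_i/2)\Big|\le\frac C{\nu_j}+b_{k+1}\sum_i\frac{(v_i/2)^3}{\nu_{ji}}\le\frac{C+0.6\,b_{k+1}}{\nu_j}.$$
The left side is also at most $0.02$. Conditioning on the split,
$$M_j(z)=E\Big[\exp\Big(H(z)+\sum_ig_{ji}(zv_i/2)\Big);G\Big]+E[e^{zU_j};G^c].$$
The last term is $O(1/\nu_j)$ by Cauchy–Schwarz and Lemmas 2 and 4. Lemma 3 with $R=2$ yields
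$$|M_j(z)-e^{\Lambda_k(z)}|\le(C+0.62\,b_{k+1})/\nu_j.$$
Since $|g_j|\le1.03\,|M_j-e^{\Lambda_k}|$, we obtain $b_k\le C+0.7\,b_{k+1}$. So $b_k$ is bounded by an absolute constant. ∎

### A.4 The Laplace transform on vertical lines

We return to the whole tree, and assume in this subsection that $\nu$ is large. Let $\mathcal G_k\in\mathcal F_k$ be the event that $\nu_j>0$ and $|\xi_j|\le\nu_j^{1/8}$ for all $j$ with $l(j)<k$.

**Lemma 6.** *Let $4\le R=2^k\le\nu^{1/20}$. Then $P(\mathcal G_k^c)\le\exp(-\nu^{1/5})$. If $z=s+\mathrm it$ satisfies $|z|\le rR/2$ and $1-2s\ge1/R$, then*
$$\big|E[e^{zU};\mathcal G_k]-e^{\Lambda_0(z)}\big|\le CR^8\nu^{-1}\exp\big(\Lambda_0(s)-ct^2/R\big).$$

*Proof.* Let $q\le k$. On $\mathcal G_q$, all nodes of level at most $q$ satisfy $V_j\in[0.9,1.1]$ and $\nu_j\ge\nu/(3R)$. This follows by induction on the level, since by Lemma 2 $V_j$ is a product of at most $\log_2\nu$ factors $1+O((\nu/R)^{-3/8})$. The tail bound of Lemma 2 now gives
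$$P(\mathcal G_k^c)\le2R\exp\big(-c(\nu/R)^{1/4}\big)\le\exp(-\nu^{1/5}).$$

For $0\le q\le k$ set
$$\Phi_q(z)=\mathbf 1_{\mathcal G_q}\exp\Big(z\sum_{l(j)<q}2^{-l(j)}V_jD_j+\sum_{l(j)=q}\Lambda_q(2^{-q}V_jz)\Big),$$
so that $\Phi_0=e^{\Lambda_0}$. On $\mathcal G_q$, Lemma 3 applies at each node of level $q<k$ with argument $2^{-q}V_jz$. There are at most $R$ such nodes, and their splits are conditionally independent. Hence
$$E[\Phi_{q+1}(z)\mid\mathcal F_q]=\Phi_q(z)\big(1+O(R^7/\nu)\big).\tag{10}$$
At level $k$ the arguments have modulus at most $r$. By (4) and Lemma 5,
$$\mathbf 1_{\mathcal G_k}E[e^{zU}\mid\mathcal F_k]=\Phi_k(z)\big(1+O(R^2/\nu)\big).$$
The quantity to be bounded is therefore at most $CR^7\nu^{-1}\sum_{q\le k}E|\Phi_q(z)|$.

Apply (6) to every term of $\sum_{l(j)=q}\Lambda_q(2^{-q}V_jz)$. Counted with multiplicity, $R$ of these terms come from level $k$, and they have $a=\theta_kV_j/R$. Thus $|\Phi_q(z)|\le\Phi_q(s)e^{-ct^2/R}$. Finally, (10) at the real point $s$ gives $E\Phi_q(s)\le2e^{\Lambda_0(s)}$. ∎

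Let
$$\Lambda(z)=\sum_{k\ge0}2^k\lambda(2^{-k}z),\qquad\Lambda_W(z)=\sum_{k<L}2^k\lambda(2^{-k}z)$$
be the cumulant generating functions of $W_\infty$ and $W-L$. For $s<1/2$ put
$$\rho=\rho(s)=2+|s|+\frac1{1-2s}.$$
Direct differentiation gives $|\Lambda'(s)|\le4\rho$.

For $\operatorname{Re}z=s$ and $0\le a\le1$ we have $|1-2az|\ge1/\rho$, and
$$\partial_a\lambda(az)=\frac{2az^2}{1-2az},\qquad\partial_a^2\lambda(az)=\frac{2z^2}{(1-2az)^2}.$$
The numbers $\eta_k=(L-k-\frac12)/n$, $k<L$, satisfy $2\sum\eta_k=\tau$, $\sum2^{-k}\eta_k\le2L/n$ and $\sum2^k\eta_k^2\le C/n$. Taylor's formula in $a$ therefore gives
$$\Lambda_W(z)-\Lambda(z)=O(\rho|z|^2/n),\qquad\Lambda_0(z)-\Lambda(z)=-\tau z^2+O\big(\rho^2(1+|z|)^3L/n\big).\tag{11}$$
Call $s$ *admissible* if $s<1/2$ and $\rho(s)\le\nu^{1/100}$. Note that $\tau\le C\nu^{-1/2}$. So for admissible $s$ and $|s'-s|\le1/(4\rho)$,
$$1-2s'\ge\frac1{2\rho},\qquad\text{and}\qquad\Lambda(s'),\ \Lambda_W(s'),\ \Lambda_0(s')\ \text{ all equal }\ \Lambda(s)+O(1).\tag{12}$$

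**Lemma 7.** *There is an absolute $c_0>0$ with the following property. For each admissible $s$ there is an event $\mathcal G$ with $P(\mathcal G^c)\le\exp(-\nu^{1/5})$ such that*
$$\big|E[e^{zU};\mathcal G]-e^{\Lambda_0(z)}\big|\le\frac{C\rho^{10}e^{\Lambda(s)}}{\nu(1+|t|)^2}$$
*whenever $z=s'+\mathrm it$, $|s'-s|\le1/(8\rho)$ and $|t|\le c_0\nu$.*

*Proof.* Let $k(t)$ be the least integer with $2^{k(t)}\ge4(\rho+|t|)/r$, and put $\mathcal G=\mathcal G_{k(0)}$. Lemma 6 and (12) give $E[e^{s''U};\mathcal G]\le Ce^{\Lambda(s)}$ for $|s''-s|\le1/(4\rho)$. Apply Hölder's inequality with exponent $1+1/(8\rho^2)$. As $\Lambda(s)\ge0$, every event $\mathcal E$ satisfies
$$E[e^{s'U};\mathcal G\cap\mathcal E]\le Ce^{\Lambda(s)}P(\mathcal E)^{1/(9\rho^2)}.\tag{13}$$
If $P(\mathcal E)\le\exp(-c\nu^{1/30})$, the right side is $O(\nu^{-3}e^{\Lambda(s)})$, which is within the claimed bound.

*Case $|t|\le\nu^{1/30}$.* By (13) we may replace $\mathcal G$ by its subset $\mathcal G_{k(t)}$. Lemma 6 then gives the result, because
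$$(\rho+|t|)^8\exp\big(-ct^2/(\rho+|t|)\big)\le C\rho^{10}(1+|t|)^{-2}.$$

*Case $\nu^{1/30}<|t|\le c_0\nu$.* Fix a small absolute $\eta>0$, and choose $k$ with $\eta/2<|t|2^{-k}\le\eta$. We take $c_0$ so small that $\nu2^{-k}\ge\eta/(2c_0)$ is large. Then $k(0)\le k<L$.

Call a node of level $k$ *typical* if $V_j\in[1/4,4]$. For such a node $\nu_j$ is large, so the conditional variance of $U_j$ is at least $3$ by Lemma 1. Put $\zeta=2^{-k}V_jz$. Then $|\operatorname{Re}\zeta|\le|\operatorname{Im}\zeta|\in[\eta/8,4\eta]$. Lemma 4 gives $\log M_j(\zeta)=\zeta^2\operatorname{Var}(U_j\mid m_j)/2+O(|\zeta|^3)$. Hence $|M_j(\zeta)|\le e^{-c}M_j(\operatorname{Re}\zeta)$ if $\eta$ is small enough. At the other nodes we use $|M_j(\zeta)|\le M_j(\operatorname{Re}\zeta)$. By (4), if at least half of the nodes are typical, then
$$|E[e^{zU}\mid\mathcal F_k]|\le e^{-c2^k}E[e^{s'U}\mid\mathcal F_k].$$

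To bound the probability of the opposite event, assume by symmetry that $n_1\le n_2$, and put $\pi=n_1/n$. A node is typical if $|m_j-\pi N_j|\le\pi N_j/2$. For independent Bernoulli$(\pi)$ labels these events are independent. Each has probability at least $3/4$ by Chebyshev's inequality, since $\pi N_j\ge\nu2^{-k-1}$ is large. By Hoeffding's inequality, the probability that fewer than half of them occur is at most $\exp(-2^k/8)$. Our model is obtained by conditioning on the total $n_1$, an event of probability at least $c\nu^{-1/2}$. So in our model the probability is at most $\exp(-c\nu^{1/30})$.

By (13), we conclude that $E[e^{zU};\mathcal G]=O(\nu^{-3}e^{\Lambda(s)})$. The same bound holds for $e^{\Lambda_0(z)}$, by (6) applied to the terms of level $k$. ∎

### A.5 From transforms to quantiles

We use Esseen's smoothing inequality in the following form (Petrov, 1975, Chapter V). Suppose that a finite positive measure and a finite signed measure have the same mass, and that the latter has a continuous density bounded in modulus by $B$. If $\omega$ is the difference of their Fourier transforms, then for every $t_0>0$ their distribution functions differ by at most $C\int_{-t_0}^{t_0}|\omega(t)/t|\,dt+CB/t_0$.

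Write $\Gamma_s(y)=e^{\Lambda(s)-sy}$. The next lemma combines this inequality with the classical exponential change of measure.

**Lemma 8.** *Let $s<1/2$ and $t_0\ge1$. Let $P_1$ be a finite positive measure, and $P_2$ a signed measure with a continuous density bounded in modulus by $B\Gamma_s$. Suppose that their Laplace transforms converge absolutely for $|\operatorname{Re}z-s|\le1/(8\rho)$. Suppose also that in this strip their difference $\delta$ satisfies*
$$|\delta(z)|\le\epsilon e^{\Lambda(s)}(1+|\operatorname{Im}z|)^{-2}\qquad(|\operatorname{Im}z|\le t_0).$$
*Let $I_y=(y,\infty)$ if $s\ge0$, and $I_y=(-\infty,y]$ if $s<0$. Then*
$$|P_1(I_y)-P_2(I_y)|\le C(\rho\epsilon+B/t_0)\,\Gamma_s(y).$$

*Proof.* Multiply both measures by $1/\Gamma_s$. Add the density $\delta(s)e^{-\Lambda(s)}\varphi$ to the second, so that the masses agree. The Fourier transforms then differ by
$$\omega(t)=e^{-\Lambda(s)}\big(\delta(s+\mathrm it)-\delta(s)e^{-t^2/2}\big).$$
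Cauchy's estimate gives $|\omega(t)|\le C\rho\epsilon|t|$ for $|t|\le1/2$. By Esseen's inequality, the measures $P_1/\Gamma_s$ and $P_2/\Gamma_s$ differ by at most $C(\rho\epsilon+B/t_0)$ on every interval. Now integrate over $I_y$ the function $\Gamma_s$, which is monotone and at most $\Gamma_s(y)$ there. ∎

Let $F_T,F_W,F_*$ be the distribution functions of $T-L$, $W-L$, $W^*-L$, and let $f_W,f_*$ be the densities of the last two.

By (6) applied to the 16 terms of level 4,
$$|e^{\Lambda(s+\mathrm it)}|\le e^{\Lambda(s)}(1+ct^2/\rho^2)^{-4},$$
and the same holds with $\Lambda_W$ or $\Lambda_0$ in place of $\Lambda$ when $L\ge5$. Deeper levels show that $e^{\Lambda(s+\mathrm it)}$ decays faster than any power of $|t|$, so $f$ is smooth. Fourier inversion gives, for all $s<1/2$ and all $y$,
$$f(y)+|f'(y)|+|f''(y)|\le C\rho^\kappa\Gamma_s(y).\tag{14}$$

Now let $\nu$ be large and $s$ admissible. We use (11), (12), the decay just noted, and the inequalities
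$$|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|),\qquad|e^a-e^b-(a-b)e^b|\le|a-b|^2\max(|e^a|,|e^b|).$$
They show that, in the strip of Lemma 8, each of the functions
$$n\,(e^{\Lambda_W}-e^\Lambda),\qquad\tau^{-1}(e^{\Lambda_0}-e^\Lambda),\qquad\frac nL\big(e^{\Lambda_0}-(1-\tau z^2)e^\Lambda\big)$$
is bounded in modulus by $C\rho^\kappa e^{\Lambda(s)}(1+|\operatorname{Im}z|)^{-2}$. The function $(1-\tau z^2)e^{\Lambda(z)}$ is the Laplace transform of $f-\tau f''$. Fourier inversion, and Lemma 8 with $t_0\to\infty$, give for all $y$
$$|f_*(y)-f(y)|+|f_W(y)-f(y)|\le C\rho^\kappa\Gamma_s(y)\,\tau,\tag{15}$$
$$|F_W(y)-F(y)|+|F_*(y)-F(y)+\tau f'(y)|\le C\rho^\kappa\Gamma_s(y)\,L/n.\tag{16}$$
Next take $P_1=P(U\in\cdot\,;\mathcal G)$, $P_2$ the law of $W^*-L$, and $t_0=c_0\nu$. Lemmas 7 and 8 give
$$|F_T(y)-F_*(y)|\le C\rho^\kappa\Gamma_s(y)/\nu+\exp(-\nu^{1/5}).\tag{17}$$

To invert these estimates we need a lower bound for $f$. The derivative $\Lambda'(s)=\sum_{k\ge0}2s/(2^k-2s)$ is an increasing bijection from $(-\infty,1/2)$ onto $\mathbb R$.

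**Lemma 9.** *Let $x=\Lambda'(s)$ and $u=F(x)$. Then $f(y)\ge c\Gamma_s(x)/\rho$ for $|y-x|\le1/(18\rho)$. Moreover $\Gamma_s(x)\ge e^{-\ell(u)}$ and $\rho\le C\ell(u)$.*

*Proof.* The function $f/\Gamma_s$ is the density of $x+\sum_ka_k(Z_k-2^k)$, where $a_k=1/(2^k-2s)$. The sum over $k\ge1$ is centred. It is log-concave, because $\chi^2(2^k)$ is log-concave for $k\ge1$ and this property is preserved by convolution and weak limits. Its standard deviation $b$ lies in $[1/\rho,C]$.

A log-concave density with mean zero and variance one is bounded below on $[-1/9,1/9]$ by a positive absolute constant (Lovász and Vempala, 2007, Theorem 5.14). Hence, for $|y-x|\le b/18$,
$$\frac{f(y)}{\Gamma_s(y)}\ge\frac cb\,P\big(a_0|Z_0-1|\le b/18\big)\ge c\min(1/b,1/a_0)\ge\frac c\rho.$$
Since $\Gamma_s(y)\asymp\Gamma_s(x)$ for $|y-x|\le1/(18\rho)$, the first claim follows. In particular $f>0$ everywhere.

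Chernoff's bound gives $\min(u,1-u)\le\Gamma_s(x)$. Thus
$$\ell(u)\ge-\log\Gamma_s(x)=\tfrac12\sum_k2^k(w_k-1-\log w_k),\qquad w_k=2^ka_k.$$
All terms are nonnegative. If $s\ge0$, the term $k=0$ gives $1/(1-2s)\le C\ell(u)$. If $s\le-1$, the term with $2^k\le|s|<2^{k+1}$ has $w_k\le1/3$ and gives $|s|\le C\ell(u)$. For $-1<s<0$ we have $\rho\le4$. ∎

**Proof of Proposition 2.** Fix one exponent $\kappa$ for (14)–(17), and put $\gamma=1/(100(\kappa+1))$. Given $u$, let $x=F^{-1}(u)=\Lambda'(s)$, $\Gamma=\Gamma_s(x)$ and $\ell=\ell(u)$. By (14) and Lemma 9,
$$|\psi(u)|\le C\rho^{\kappa+1}\le C\ell^{\kappa+1}.$$

Suppose first that $\nu$ is large and $\max(\rho,\ell)\le\nu^\gamma$. Then $s$ is admissible and $\exp(-\nu^{1/5})\le\Gamma/\nu$. Let $\mathcal J$ be the interval $|y-x|\le1/(18\rho)$. On $\mathcal J$ we have $\Gamma_s\asymp\Gamma$. By Lemma 9 and (15), both $f$ and $f_*$ are at least $c\Gamma/\rho$ there. Every displacement below is $O(\rho^{3\kappa+3}\nu^{-1/2})=o(1/\rho)$, so all the points involved lie in $\mathcal J$.

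Evaluate (16) at $x\pm C'\rho^{\kappa+1}L/n$ with $C'$ large. Then $F_W-u$ has opposite signs at these two points, so
$$|F_W^{-1}(u)-x|\le C\rho^{\kappa+1}L/n.$$
Let $x_1=x+\tau\psi(u)$. By (14), (16), Taylor's formula and $\tau^2\le CL/n$,
$$F_*(x_1)=u+\tau\psi(u)f(x)-\tau f'(x)+O(\rho^{3\kappa+2}\Gamma L/n)=u+O(\rho^{3\kappa+2}\Gamma L/n).$$
The lower bound on $f_*$ gives
$$|F_*^{-1}(u)-x_1|\le C\rho^{3\kappa+3}L/n.$$
Finally, evaluating (17) at $F_*^{-1}(u)\pm C'\rho^{\kappa+1}/\nu$ gives
$$|F_T^{-1}(u)-F_*^{-1}(u)|\le C\rho^{\kappa+1}/\nu.$$
Since $\rho\le C\ell$, these three bounds imply both inequalities of the proposition in this case.

In all other cases $\nu\le C\ell^{1/\gamma}$. The variables $T-L$, $W-L$ and $W^*-L$ have uniformly bounded Laplace transforms on a fixed neighbourhood of zero, by Lemma 4 for the first. Their quantiles at $u$ are therefore $O(\ell)$. So the first inequality holds for all $u$ and all sample sizes, after increasing the exponent.

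The second inequality involves only $n$. To prove it we may therefore take $n_1=\lfloor n/2\rfloor$, so that $\nu\asymp n$. In the cases not yet covered we then have $n\le C\ell^{1/\gamma}$, while the left side is $O(\ell^{\kappa+1})$. It again suffices to increase the exponent. ∎

### A.6 Upper and lower bounds for the distances

**Proof of Proposition 1.** Every power of $\ell$ is integrable on $(0,1)$. Hence $J_p$, which is the norm of $\psi$ in $L^p(0,1)$, is finite. It is positive because $f$ is not constant. Taking $L^p(0,1)$ norms in Proposition 2 gives (2), (3) and the upper bound in (1).

For the lower bound, note that $\operatorname{Var}W=4-2^{2-L}$. Lemma 1 gives, for large $n$ and every $n_1$,
$$\operatorname{Var}W-\operatorname{Var}T=\frac{4-\varrho-2\tau}\nu+2\tau+O(1/n)\ge\frac1\nu+\tau.$$
Both standard deviations are then at most $2$, and $d_2(T,W)$ is at least their difference. So $d_2(T,W)\ge(1/\nu+\tau)/4$. The remaining values of $n$ give finitely many cases. In each of them $d_2(T,W)>0$, since $T$ is discrete and $W$ is continuous. Hölder's inequality for $Q_T-Q_W$ gives $d_2^3\le d_1d_4^2$. With the upper bound for $d_4$, this yields
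$$d_p(T,W)\ge d_1(T,W)\ge c(1/\nu+\tau).$$

If $n=2^L$, then $\nu T=\sum_{l(j)<L}(m_{j0}-m_{j1})^2$ is an integer. Let $L\ge2$. The density of $W^*$ is at most $8/5$, because the weight of $Z_1$ is at least $5/16$. Also $P(|W^*-L|\le4)\ge3/4$, by Chebyshev's inequality. The points of $[L-4,L+4]$ within $1/(100\nu)$ of $\nu^{-1}\mathbb Z$ form a set of measure at most $0.22$. Thus, with probability at least $1/3$, $W^*$ is at distance at least $1/(100\nu)$ from every possible value of $T$. This gives $d_1(T,W^*)\ge1/(300\nu)$. For $n=2$ the distance is a positive constant. ∎

**Proof of Proposition 3.** For large $\nu$, the two inequalities follow from (16) and (17) with $s=0$. For bounded $\nu$ they are trivial.

Now let $n_1/n\to\alpha\in(0,1)$, so that $\nu\asymp n$. The Kolmogorov distance between $T$ and $W$ is then equivalent to $\tau\sup|f'|$. It is at most $1+\sup f_W\le C$ times the Prokhorov distance, which gives the lower bound.

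For the upper bound, (15) with $s=\pm1/4$ shows that $W$ and $W^*$ are within $C\tau$ in total variation. Let $S$ be an independent centred Gaussian variable with standard deviation $b=C'\sqrt{\log\nu}/\nu$. Take $s=\pm1/4$ and the corresponding event $\mathcal G$ of Lemma 7. By Fourier inversion, the density of $U+S$ restricted to $\mathcal G$ and the density of $W^*-L+S$ differ at $y$ by at most
$$Ce^{-sy}\int\big|E[e^{(s+\mathrm it)U};\mathcal G]-e^{\Lambda_0(s+\mathrm it)}\big|\,e^{-b^2t^2/2}\,dt\le\frac{Ce^{-sy}}\nu.$$
Here Lemma 7 covers $|t|\le c_0\nu$. Beyond that range both transforms are bounded, and the Gaussian factor suffices if $C'$ is large.

Using $s=1/4$ for $y\ge0$ and $s=-1/4$ for $y<0$, we find that $T+S$ and $W^*+S$ are within $C/\nu$ in total variation. Also $P(|S|>C\log\nu/\nu)\le1/\nu$. The Prokhorov distance between $T$ and $W$ is therefore $O(\tau+\log\nu/\nu)$, which is at most a constant depending on $\alpha$ times $\tau$. ∎

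## References

Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *The Annals of Probability*, 27:454–521.

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probability Theory and Related Fields*, 170:229–262.

Caron, F., Holmes, C., and Rio, E. (2012). On the sampling distribution of an $\ell^2$ distance between empirical distribution functions with applications to nonparametric testing. INRIA Research Report 7931, version 2.

Castelle, N. and Laurent-Bonvalot, F. (1998). Strong approximations of bivariate uniform empirical processes. *Annales de l'Institut Henri Poincaré (B)*, 34:425–480.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131.

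Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

Neininger, R. and Rüschendorf, L. (2002). Rates of convergence for Quicksort. *Journal of Algorithms*, 44:52–62.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré (B)*, 45:802–817.

Rio, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. *Electronic Communications in Probability*, 16:96–103.

Rösler, U. (1991). A limit theorem for "Quicksort". *RAIRO Informatique Théorique et Applications*, 25:85–100.
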